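# Costly Disclosure of Channel Quality in Spectrum Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spectrum oligopoly of Ghosh and Sarkar, $l$ statistically identical primaries with independent channel states compete in price for a known number $m<l$ of secondaries. The secondaries see the quality of a channel, but competing primaries do not. We ask whether a primary would pay to show it to them. Before prices are set, each primary may publish a certificate of its exact state, or of its grade in an ordered grading of the states. We prove that no certificate is bought in any symmetric Nash equilibrium. This holds for every positive fee and all penalty functions satisfying the ratio condition of the original model. Silence is sustained by equilibrium pricing after any single deviation. We also prove that, against silent competitors who price symmetrically, the worst belief they can hold about a primary is the true one. Silence can be expensive: making all states public can multiply total profit by a factor approaching the number of quality levels, and by no more.

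## I. Introduction

A license holder (a primary) can earn revenue from an idle band by leasing it to an unlicensed user (a secondary). The worth of the band depends on its transmission quality, which fluctuates with load and fading. Ghosh and Sarkar [1] modeled the resulting price competition and computed its unique symmetric Nash equilibrium (NE). In their model, secondaries see the state of every channel on offer, whereas a primary sees only its own. But a quality that can be shown to a buyer can also be shown to a competitor, for instance by posting a measurement in a spectrum database. A primary with a good channel might hope to discourage its competitors, and one with a mediocre channel might hope to lull them into high prices. Does the uncertainty of competition survive when the primaries are free to remove it?

The economics of disclosure suggests that it should not. Verifiable information typically unravels [4], [5], and a small fee silences only the worst types [6]. Full revelation also arises among oligopolists [7] and among bidders with interdependent values [8]. Evidence in the other direction comes from first-price auctions of a single object, which correspond to $m=1$. Vickrey [9] and Martínez-Pardina [10] analyze a bidder whose value is commonly known, and Tan [11] finds incentives to conceal private-value information. With one object, a known bidder is held to its security level, because a rival who surely loses to it would rather bid up to its own value. This argument fails for $m\ge2$, where such a rival can still sell and keeps a margin. Coarse certificates raise a further difficulty, since appearing weak can benefit a bidder [12], [13]. In the spectrum literature, [2] keeps the information structure of [1] fixed, and [3] lets a primary buy information about its competitor, mainly for two primaries with on/off channels. We know of no earlier analysis of voluntary certification with several secondaries.

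We add a certification stage to the game of [1] (Section II) and retain its assumptions: identical primaries, independent states, a known $m$, and a ratio condition on the penalties. We show that under any ordered grading, the worst state that certifies would do at least as well by staying silent, whatever certificates the others show. Unravelling therefore runs towards silence, and for every positive fee the only symmetric NE outcome is that of [1] (Section III). We also compute the equilibrium in which one primary's state is known. Its profit there is the least it could earn under any conjecture of its silent, symmetrically pricing competitors. Finally, we find the largest factor by which public states can raise total profit, and show that a free noisy signal, promised before the state is known, can benefit every primary (Section IV).

*The Appendix contains the proofs.*

## II. System Model

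There are $l$ primaries with one channel each, and $m$ secondaries who each want one channel, where $1\le m<l$. Channel states are independent. A channel is in state $i\in\{1,\dots,n\}$ with probability $q_i>0$, higher states being better. It is unavailable (state $0$) with probability $1-q>0$, where $q=\sum_i q_i$.

A price $p$ in state $i$ imposes the penalty $g_i(p)$ on a secondary. Each $g_i$ is continuous and strictly increasing, with inverse $f_i$, and $g_i>g_j$ for $i<j$. Among the offers with penalty at most $v$, the secondaries buy the $m$ lowest, or all of them if there are fewer. Ties are broken uniformly. A sale costs the primary $c>0$.

We describe an offer by its penalty, which we call a *quote*. Let $h_i(x)=f_i(x)-c$ be the margin and $c_i=g_i(c)$ the break-even quote, with $c_n<\dots<c_1<c_0:=v$. State $i\geq1$ quotes in $[c_i,v]$, other quotes being weakly dominated, and state $0$ quotes $v+1$. For convenience we extend $h_i$ by $0$ below $c_i$ and with slope $1$ above $v$, and write $h_i^{-1}$ for its inverse on $[c_i,\infty)$. The ratio condition of [1], assumed throughout, is

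$$h_i/h_j\ \text{ is strictly increasing on }(c_i,v]\ \text{ whenever } i<j. \tag{1}$$

**Definition 1.** An *ordered grading* is a list of nonempty sets $\Gamma_1,\dots,\Gamma_K\subseteq\{1,\dots,n\}$, called grades, such that $\max\Gamma_t<\min\Gamma_{t+1}$ for all $t<K$.

The grades need not cover all states. Examples are exact disclosure (all singletons), a pass mark, and a certificate of mere availability.

The game has two stages. First, each primary learns its state. If the state lies in a grade, the primary may pay a fee $\kappa>0$ to publish that grade, and is then *certified*. Otherwise it is *silent*. These choices are simultaneous. Second, all messages are observed and the primaries quote simultaneously.

**Definition 2.** An NE is *symmetric* if all primaries use the same strategy. Such a strategy gives a probability of certifying in each state. It also gives a distribution of quotes for each own state, own message and unordered list of the others' messages.

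After messages of positive probability, the states are still independent. Each has a posterior distribution, or *belief*, that depends only on its owner's message.

**Definition 3.** Given beliefs, a *pricing equilibrium* is a profile of quote distributions in which every state of positive probability almost surely quotes a best response. It is *symmetric* if primaries with the same message use the same distributions. For primary $a$, $x\le v$ and $i\geq1$, put

$$r_a(x)=\Pr(\text{at most }m-1\text{ other quotes are}\le x),\qquad U_a(i)=\sup_{x\le v}h_i(x)r_a(x).$$

Thus $U_a(i)$ is what primary $a$ can earn in state $i$ before fees, even if the belief excludes that state. Observation 1 in the Appendix justifies treating ties as lost.

The following construction is taken from [1]. Fix a belief $\mu$ with $\mu_0>0$, and let $Q_i=\sum_{j\ge i}\mu_j$ and $Q_{n+1}=0$. The belief is the prior unless we say otherwise. We call $s\in[0,Q_1]$ a *rank* and $[Q_{i+1},Q_i]$ the *block* of state $i$. For a continuous nonincreasing $\omega:[0,Q_1]\to(0,1]$, set $L_0=v$ and define, for $i=1,\dots,n$,

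$$u_i^\omega=h_i(L_{i-1})\,\omega(Q_i),\qquad \xi^\omega(s)=h_i^{-1}\!\left(\frac{u_i^\omega}{\omega(s)}\right)\text{ on block } i,\qquad L_i=\xi^\omega(Q_{i+1}). \tag{2}$$

The function $\xi^\omega$ is continuous and nondecreasing, exceeds $c_i$ on block $i$, and has $\xi^\omega(Q_1)=v$.

**Lemma 1.** For all $j$ and $s$, we have $h_j(\xi^\omega(s))\,\omega(s)\le u_j^\omega$, with equality on block $j$.

Let $B_{N,d}(s)=\Pr(\mathrm{Bin}(N,s)\le d)$, which is $0$ for $d<0$, and let $W=B_{l-1,m-1}$. We use one result of [1, Section III]: *without certificates there is exactly one symmetric NE. In it, state $i$ quotes $\xi^W(s)$ with $s$ uniform on block $i$, and earns $u_i:=u_i^W$.*

## III. A Symmetric NE with Certificates: Structure, Uniqueness and Existence

We begin with two comparisons between pricing equilibria. The first yields uniqueness. We then compute the pricing equilibrium that follows a lone certificate, and use it to prove existence.

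### A. Structure of the pricing stage

**Theorem 1.** Fix an ordered grading, a belief supported on each grade, and a belief $\mu$ with $\mu_0>0$ for silent primaries. Suppose that $\tau$ primaries are certified, including primary 1, and that none shows a lower grade than primary 1. Let $k$ be the worst state to which the belief about primary 1 gives positive probability.

Let $U_1$ refer to any symmetric pricing equilibrium for these messages. Let $U_1'$ refer to any symmetric pricing equilibrium after the message of primary 1 is replaced by silence. If $\tau>m$, then $U_1(k)=0$. If $\tau\le m$, then

$$U_1(k)\ \le\ u_k^\omega\ \le\ U_1'(k),\qquad \omega=B_{l-\tau,\,m-\tau},$$

where $u_k^\omega$ is computed from $\mu$.

The middle term is the profit in a smaller market without certificates, from which each of the other certified primaries has removed one secondary. It separates the two pricing games, so neither has to be solved.

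Call primary 1 *exposed* in state $k\geq1$ if its state is known to be $k$ and the belief about each competitor is the prior.

**Theorem 2.** Let $u$ be the profit of a primary exposed in state $k$, in a pricing equilibrium where its competitors use a common strategy. Now let the competitors conjecture an arbitrary distribution for its quote, possibly including unavailability. Suppose they use a common strategy that is a best response to that conjecture and to each other. Against this strategy, $U_1'(k)\ge u$.

*Remark.* Theorem 2 has three consequences.

- The profit $u$ is the same in all such equilibria. We denote it by $\underline u_k$.
- Taking the conjecture from the NE of [1] gives $\underline u_k\le u_k$.
- Being mistaken for a stronger competitor, however strong, is never worse than being known.

### B. Uniqueness and computation

**Theorem 3.** For every ordered grading and every fee $\kappa>0$, no primary certifies in any symmetric NE. Hence every symmetric NE has the quote distributions and the profits $u_i$ of [1].

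Next we compute $\underline u_k$. Put

$$W^-=B_{l-2,m-2},\qquad W^+=B_{l-2,m-1},\qquad F(s,p)=(1-p)W^-(s)+pW^+(s).$$

A competitor at rank $s$ sells with probability $F(s,p)$ if primary 1 quotes above it with probability $p$. The function $F$ is nonincreasing in $s$ and nondecreasing in $p$, and $W(s)=F(s,1-s)$.

To hold the exposed primary to a profit $u$, the competitors' quote at rank $s$ must not exceed

$$\bar\xi(s)=h_k^{-1}\big(u/W(s)\big). \tag{3}$$

Moving down the ranks, we spend just enough of the exposed primary's probability to keep them under this ceiling. For $m\ge2$, start from $\xi(q)=v$, $\pi(q)=\beta$ and $\rho(q)=F(q,\beta)$. For $i=1,\dots,n$, put $V_i=h_i(\xi(Q_i))\rho(Q_i)$ and, for $s>0$ in block $i$,

$$\begin{aligned}
\pi(s)&=\min\left\{1,\ \max\left\{\pi(Q_i),\ \max_{s\le t\le Q_i}\frac{V_i/h_i(\bar\xi(t))-W^-(t)}{W^+(t)-W^-(t)}\right\}\right\},\\
\rho(s)&=F(s,\pi(s)),\qquad \xi(s)=h_i^{-1}\big(V_i/\rho(s)\big).
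\end{aligned} \tag{4}$$

Here $V_i/0=\infty$, and $\rho$ and $\xi$ extend to $s=0$ by continuity. With $u_*=h_k(v)W(q)$, the parameter $(u,\beta)$ ranges over the path

$$\Lambda=\big(\{u_*\}\times[0,1]\big)\cup\big([u_*,h_k(v)]\times\{0\}\big).$$

Call $(u,\beta)$ *admissible* if $\xi\le\bar\xi$ on $[0,q]$. Call it *critical* if, in addition, $\xi(0)=\bar\xi(0)$ or $\pi(s)=1$ for some $s>0$.

**Lemma 2.** For each $k$, the game with a primary exposed in state $k$ has a pricing equilibrium in which the competitors use a common strategy. If $m\ge2$, a critical pair exists, and every critical pair has $u=\underline u_k$. If $m=1$, then

$$\underline u_k=\max_{0\le j<k}h_k(c_j)\,W(Q_{j+1}). \tag{5}$$

Formula (5) is the security level familiar from [9], [10].

*Example.* Let $n=2$, $g_i(p)=p-\theta_i$ and $\Delta=\theta_2-\theta_1>0$. For all $l$ and $m$,

$$\underline u_2=\max\big\{h_1(v)W^-(q)+\Delta W(q_2),\ h_2(v)W(q)\big\}\ <\ h_1(v)W(q)+\Delta W(q_2)=u_2. \tag{6}$$

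### C. Existence

Silence is trivially an NE if competitors threaten to ignore certificates. No such threat is needed.

**Theorem 4.** For every ordered grading and every $\kappa>0$, there is a symmetric NE in which nobody certifies and which has the following property. If a single primary deviates and shows a grade $\Gamma$, the ensuing quotes form a pricing equilibrium for the belief that its state is $\max\Gamma$.

Play after two or more simultaneous deviations does not affect incentives, and we impose no requirement on it.

*Remark.* The belief matters, because a coarse certificate can be attractive. Let $l=2$, $n\geq2$, and suppose that the grade $\{1,2\}$ is read as state 1. In the equilibrium constructed for Lemma 2, the competitor's lowest quote is $x=h_1^{-1}(u_1)<L_1$. By (1), state 2 can then earn $h_2(x)>u_1h_2(L_1)/h_1(L_1)=u_2$. So Theorem 3 does not follow from dominance.

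## IV. Performance Evaluation of Silence

If all states were public, the usual Bertrand outcome would sell the $m$ best channels at the break-even quote of the next best. If at most $m$ channels were available, all would sell at $v$. With $W_j=W(Q_j)$ for $j\geq1$ and $W_0=0$, state $i$ would earn

$$u_i^{\rm pub}=\sum_{j=1}^{i}(W_j-W_{j-1})\,h_i(c_{j-1}).$$

**Definition 4.** The total expected profits under silence and under public states are $R_{NE}=l\sum_iq_iu_i$ and $R_{PUB}=l\sum_iq_iu_i^{\rm pub}$.

Comparing them amounts to comparing first-price with second-price rules. Conditions for the sign of such comparisons appear in [14], [15]. We determine how large the gain can be.

**Theorem 5.** We have $R_{PUB}\le nR_{NE}$. For each $l$, $m$ and $n$, the factor $n$ is the best possible, even within the family $g_i(p)=p^\alpha-\theta_i$, $\alpha\ge1$.

This family is the one used for the numerical study in [1]. The primaries may therefore earn barely $1/n$ of what transparency would give them, and still none of them certifies in a symmetric NE.

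The incentive changes if a primary can commit before it learns its state.

**Theorem 6.** In the market without certificates, let primary 1 commit to a free public signal of its state. There are a binary signal, and a pricing equilibrium after each of its two values, under which every primary earns strictly more than $u_i$ in expectation in every state $i\ge1$.

The gain comes from unequal perceived availabilities. That such asymmetry softens price competition is known from [16], and a related benefit of estimation errors appears in [3].

## V. Discussion and Future Work

Like [1], we have considered only symmetric equilibria. Theorem 3 also needs a positive fee, and its proof uses two further restrictions. First, the grades are ordered. This excludes overlapping certificates, which arise if a primary can throttle its channel during the test. Second, $m$ is known, since the monotonicity in (7) below can fail under random demand. We do not know whether certificates can be bought in an asymmetric equilibrium, with overlapping certificates, or with random demand.

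## VI. Appendix

When a single primary is under discussion, we drop its index. We write $G$ for the distribution function of its quote, so that $G(v)=Q_1$. For $0<s\le Q_1$ we write $\xi(s)=\inf\{x:G(x)\ge s\}$. This function is left-continuous, and $G(\xi(s))\ge s$.

**Observation 1.** The supremum of the profit in state $i$ is $U(i)$, and $h_i(x)r(x-)\le U(i)$ for all $x\le v$. A feasible quote $x$ is a best response if and only if $h_i(x)r(x)=U(i)$.

*Proof.* The inequality follows from the continuity of $h_i$. The actual sale probability at $x$ lies in $[r(x),r(x-)]$, and it is strictly below $r(x-)$ if these endpoints differ. The other claims follow. ∎

**Observation 2.** Let $i<j$, $x\le v$, $c_i\le x'\le v$ and $0\le\rho\le\rho'$. If $h_i(x)\rho\le h_i(x')\rho'$, then $h_j(x)\rho\le h_j(x')\rho'$.

*Proof.* This is clear if $x\le x'$ or $\rho=0$. Otherwise $h_i(x)\rho>0$, so $x'>c_i$. By (1), $h_j/h_i$ is larger at $x'$ than at $x$. ∎

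**Observation 3.** If $i<j$ and $U(i)>0$, no best response of state $j$ exceeds a best response of state $i$. If the primary best-responds in every state of positive probability, then $U(i)=h_i(\xi(s))r(\xi(s))$ for almost every $s$ in block $i$.

*Proof.* Let $x$ be a best response of state $i$, and let $x<y\le v$. By (1),

$$h_j(x)r(x)=\frac{h_j(x)}{h_i(x)}U(i)>\frac{h_j(y)}{h_i(y)}U(i)\ge h_j(y)r(y).$$

This proves the first claim. The second is trivial if $U(i)=0$, so let $U(i)>0$. Better states quote weakly below state $i$. A worse state $j$ with $U(j)>0$ quotes weakly above it. If $U(j)=0$, then $r$ vanishes on $(c_j,v]$, so state $i$ quotes at most $c_j$ and the same order holds. Hence the quote of state $i$ is distributed as $\xi(s)$ with $s$ uniform on block $i$. ∎

*Proof of Lemma 1.* The function $h_j(\xi^\omega(s))\omega(s)$ is continuous and equals $u_i^\omega\,(h_j/h_i)(\xi^\omega(s))$ on block $i$. By (1), it is nondecreasing on the blocks $i>j$, which lie to the left of block $j$. It is nonincreasing on the blocks $i<j$, which lie to the right. ∎

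### A. Proofs of Section III-A

We first prove a lower bound on profits and an upper bound on quotes. Both concern a primary with belief $\mu$, $\mu_0>0$, that best-responds in every state of positive probability.

**Lemma 3.** Let $\omega$ be as in (2). If $r(x)\ge\omega(G(x))$ for all $x\le v$, then $U(i)\ge u_i^\omega$ for every $i\geq1$, including states of probability zero.

*Proof.* We use induction on $i$. If none of the states $1,\dots,i-1$ has positive probability, then $Q_i=Q_1$ and $L_{i-1}=v$, and the quote $v$ gives the bound.

Otherwise let $x$ be the lowest point in the supports of those states of positive probability. Say it belongs to the support of state $j<i$. Only states $i$ and better quote below $x$, so $r(x-)\ge\omega(Q_i)$. State $j$ has best responses in $[x,x+\epsilon)$ for every $\epsilon>0$. With the induction hypothesis and Lemma 1, this gives

$$h_j(x)r(x-)\ge U(j)\ge u_j^\omega\ge h_j(L_{i-1})\omega(Q_i).$$

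By Observations 1 and 2, $U(i)\ge h_i(x)r(x-)\ge h_i(L_{i-1})\omega(Q_i)=u_i^\omega$. ∎

A *menu* consists of functions $x'\le v$ and $\rho'\ge0$ on $[0,Q_1]$, and numbers $V_j'$, such that:

- $x'(Q_1)=v$;
- $h_j(x'(s))\rho'(s)\le V'_j$ for all $j$ and $s$;
- for $s\in[Q_{j+1},Q_j)$, this inequality is an equality and $x'(s)\ge c_j$.

By Lemma 1, $(\xi^\omega,\lambda\omega)$ is a menu for every $\lambda\ge0$, with $V_j'=\lambda u_j^\omega$.

**Lemma 4.** Let $(x',\rho')$ be a menu, $s_0\in[0,Q_1]$ and $y\le v$. Suppose that

1. $\lim_{t\uparrow s}r(\xi(t))\le\rho'(s)$ for all $s\in(s_0,Q_1]$;
2. $r(y-)\ge\rho'(s_0)$, and $r(x)>0$ for all $x<y$.

Then $y\le x'(s_0)$.

*Proof.* We may assume $s_0<Q_1$. We show that $U(j)\le V_j'$ for the states with $\mu_j>0$ and $Q_j>s_0$, in increasing order of $j$. For such a state, put $x_j=\xi(Q_j)$ and $\rho_j=\lim_{t\uparrow Q_j}r(\xi(t))$. Then $\rho_j\le\rho'(Q_j)$, and $U(j)=h_j(x_j)\rho_j$ by Observation 3.

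For the first such state, $Q_j=Q_1$, so $U(j)\le h_j(v)\rho'(Q_1)\le V_j'$. For a later one, let $i$ be its predecessor among these states. Then $Q_j=Q_{i+1}<Q_i$, and

$$h_i(x_j)\rho_j\le U(i)\le V_i'=h_i(x'(Q_j))\rho'(Q_j).$$

Observation 2 gives $U(j)\le h_j(x'(Q_j))\rho'(Q_j)\le V_j'$.

Now take $j$ with $s_0\in[Q_{j+1},Q_j)$. We have

$$h_j(y)\rho'(s_0)\le h_j(y)r(y-)\le U(j)\le h_j(x'(s_0))\rho'(s_0).$$

If $\rho'(s_0)>0$, the claim follows because $x'(s_0)\ge c_j$. If $\rho'(s_0)=0$, then $U(j)=0$. Since $r>0$ below $y$, this forces $y\le c_j\le x'(s_0)$. ∎

**Lemma 5.** Consider a symmetric pricing equilibrium with $\tau$ certified primaries, $1\le\tau\le m$. Let $G$ and $\mu$ belong to a silent primary, with $\mu_0>0$, and let $\omega=B_{l-\tau,m-\tau}$. Suppose all certified primaries surely quote at most $y\le v$. If $\tau=m$, suppose also that $y$ is the least such number. Then $y\le\xi^\omega(G(y-))$.

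*Proof.* Put $N=l-\tau$, $d=m-\tau$ and $\omega^-=B_{N-1,d-1}$. We claim that

$$\omega^-/\omega\ \text{ is nonincreasing on }[0,1). \tag{7}$$

For $d=0$ the ratio is zero. For $d\ge1$ we have $\omega-\omega^-=\binom{N-1}{d}s^d(1-s)^{N-d}$. Hence, on $(0,1)$,

$$\frac{\omega^-}{\omega-\omega^-}=\binom{N-1}{d}^{-1}\sum_{t=0}^{d-1}\binom{N-1}{t}s^{t-d}(1-s)^{d-1-t}.$$

Every term is decreasing, which proves (7).

Let $s_0=G(y-)$ and $\lambda=\omega^-(s_0)/\omega(s_0)$. A silent primary has $r(x)\ge\omega^-(G(x))$, with equality for $x\ge y$. For $t>s_0$ we have $\xi(t)\ge y$, so (7) gives

$$r(\xi(t))\le\omega^-(t)\le\lambda\omega(t).$$

Also $r(y-)\ge\omega^-(s_0)=\lambda\omega(s_0)$.

It remains to check that $r(x)>0$ for $x<y$. With positive probability, all other silent channels are unavailable. This suffices if $\tau<m$. If $\tau=m$, some certified primary also quotes above $x$ with positive probability, by the choice of $y$. Lemma 4, applied to the menu $(\xi^\omega,\lambda\omega)$, completes the proof. ∎

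*Proof of Theorem 1.* Suppose first that $\tau\le m$ and primary 1 is silent. It faces $\tau-1$ certified primaries and $l-\tau$ silent ones, who share its quote distribution $G'$. It sells at $x$ whenever at most $m-\tau$ of the latter quote $x$ or less. So $r_1'\ge\omega(G')$, and Lemma 3 gives $U_1'(k)\ge u_k^\omega$.

Now let primary 1 be certified, and let $G$ be the quote distribution of a silent primary (take $G=0$ if there is none). Note that $\omega\equiv0$ if $\tau>m$. Let $y$ be the highest point in the supports of the certified primaries' quotes.

If some certified primary has an atom at $y$, call it $a$ and put $x_t=y$ for all $t$. Otherwise let $a$ be a certified primary whose support contains $y$, and take $x_t\uparrow y$. In both cases the $x_t$ can be chosen as best responses of $a$ in a single state $j$ of positive probability. The probability that all certified primaries quote at most $x_t$ tends to $1$. So, with $s_0=\lim G(x_t)\in[G(y-),G(y)]$,

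$$U_a(j)=h_j(y)\omega(s_0),\qquad U_1(i)\ge h_i(y)\omega(s_0)\ \text{ for all } i. \tag{8}$$

We claim that

$$U_1(k)\le h_k(y)\omega(s_0). \tag{9}$$

Assume $U_1(k)>0$. The claim holds if primary 1 surely quotes $y$ in state $k$, since it then earns $h_k(y)\omega(G(y))$.

*Case i: $a$ shows the same grade as primary 1.* Then $r_a=r_1$ and $j\ge k$. If $j=k$, (9) follows from (8). If $j>k$, Observation 3 shows that state $k$ quotes at least $x_t$ for every $t$, so it surely quotes $y$.

*Case ii: $a$ shows a higher grade.* Let $z$ be the lowest point in the support of primary 1's quote, and say it belongs to the support of state $i$. Then $k\le i<j$, because the grading is ordered. As in Lemma 3,

$$h_i(z)r_1(z-)\ge U_1(i)\ge U_1(k)>0.$$

Primary 1 never quotes below $z$, so $r_a(z-)\ge r_1(z-)$. If $z<y$, then (1) and (8) give

$$U_a(j)\ge h_j(z)r_1(z-)\ge\frac{h_j(z)}{h_i(z)}U_1(i)>\frac{h_j(y)}{h_i(y)}U_1(i)\ge h_j(y)\omega(s_0).$$

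This contradicts (8). So $z=y$, and primary 1 surely quotes $y$.

This proves (9). If $\tau>m$, it gives $U_1(k)=0$. If $\tau\le m$, Lemma 5 gives $y\le\xi^\omega(s_0)$, and then Lemma 1 gives $U_1(k)\le u_k^\omega$. ∎

*Proof of Theorem 2.* We compare the two situations at a last crossing point, as is customary for asymmetric auctions [12], [13]. What crosses here is the distribution of the rank of primary 1 among its competitors.

In the exposed equilibrium, let $X$ be the quote of primary 1, and let $G,\xi,r$ belong to a competitor. Then $r(x)=F(G(x),\Pr(X>x))$. Let $X',G',\xi',r'$ be the corresponding objects under the conjecture, and let $V_j'$ be a competitor's conjectured profit in state $j$.

*Step 1: the conjecture defines a menu.* For $s\in[0,q]$, put

$$x'(s)=\sup\{x\le v:G'(x)\le s\},\qquad \pi'(s)=\Pr(X'>x'(s)),\qquad \rho'(s)=F(s,\pi'(s)).$$

Then $x'(q)=v$, and $\pi'$ is nonincreasing and right-continuous. Since $G'(x'(s)-)\le s\le G'(x'(s))$,

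$$r'(x'(s))\le\rho'(s)\le r'(x'(s)-).$$

The right inequality gives $h_j(x'(s))\rho'(s)\le V'_j$ for all $j$.

Let $s\in[Q_{j+1},Q_j)$. As $t\downarrow s$, we have $\xi'(t)\downarrow x'(s)$. So Observation 3 and the left inequality give $V_j'\le h_j(x'(s))\rho'(s)$. Also $x'(s)\ge c_j$, because only states better than $j$ can quote below $c_j$. Thus $(x',\rho')$ is a menu.

*Step 2: the crossing point.* Let $S=G(X)$ and $\pi(s)=\Pr(S\ge s)$. We have $u\ge h_k(v)W(q)>0$ and $h_k(X)W(S)=u$ almost surely. So $X=\bar\xi(S)$ almost surely, where $\bar\xi$ is the continuous, strictly increasing function (3).

Consider the points in the support of $S$ at which $\pi'\le\pi$. This set contains the lowest point of the support, where $\pi=1$. It is closed, because $\pi-\pi'$ is upper semicontinuous. Let $s_0$ be its largest point, and put $y=\bar\xi(s_0)$.

We have $\pi\le\pi'$ on $(s_0,q]$. Indeed, suppose $s>s_0$ and $\pi(s)>0$, and let $t$ be the first support point at or above $s$. Then $\pi(s)=\pi(t)<\pi'(t)\le\pi'(s)$.

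*Step 3: comparison.* Since $\pi(t)=\Pr(X\ge\xi(t))$, we have $r(\xi(t))\le F(t,\pi(t))$. As $\pi$ is left-continuous, Step 2 gives hypothesis 1 of Lemma 4.

The point $y$ lies in the support of $X$, so $r>0$ below $y$. There are quotes $x_t\to y$ with $G(x_t)\to s_0$, so $G(y-)\le s_0$. Also $\Pr(X\ge y)=\pi(s_0)$. Hence

$$r(y-)\ge F(s_0,\pi(s_0))\ge\rho'(s_0),$$

and hypothesis 2 holds. Lemma 4 gives $y\le x'(s_0)$. Therefore

$$u=h_k(y)W(s_0)\le h_k(x'(s_0))\,W\big(G'(x'(s_0)-)\big)\le U_1'(k).\qquad∎$$

### B. Proofs of Section III-B

*Proof of Theorem 3.* Suppose some state certifies with positive probability, and let $k$ be the worst such state. Its grade is the lowest one shown, and $k$ is the worst state in the belief attached to that grade. State $0$ is always silent, so silence has positive probability and its belief has $\mu_0>0$.

Fix a list of messages of the other primaries that has positive probability. Whether primary 1 shows the grade of $k$ or stays silent, the resulting profile has positive probability. It is therefore followed by a symmetric pricing equilibrium. By Theorem 1, $U_1(k)\le U_1'(k)$.

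The others' messages do not depend on the choice of primary 1. So state $k$ gains at least $\kappa/2$ by staying silent and then quoting within $\kappa/2$ of its optimal profit. This is a contradiction. Hence nobody certifies, and the result quoted from [1] applies. ∎

*Proof of Lemma 2.* By Theorem 2, it suffices to construct an equilibrium with the stated profit.

*Case i: $m\ge2$.* Here $W^-$ is positive and strictly decreasing on $[0,q]$. Moreover $W^+>W^-$ on $(0,q]$, and $W^\pm(0)=1$. Induction over the blocks in (4) shows that $V_i>0$, that $\pi$ and $\rho$ are nonincreasing, and that for $s>0$:

- (a) $\xi(s)\le\bar\xi(s)$ whenever $\pi(s)<1$;
- (b) $\pi$ is constant near $s$ whenever $\xi(s)<\bar\xi(s)$.

Both hold because the fraction in (4) is the value of $\pi(t)$ that would make $\xi(t)=\bar\xi(t)$. By (a) and $\bar\xi(q)\ge v$, the definitions agree at the ends of the blocks. Thus $\xi=\xi^\rho$. The function $\pi$ is jointly continuous in $s>0$ and $(u,\beta)$. The functions $\rho$ and $\xi$ are jointly continuous for $s\ge0$.

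We first find a critical pair. The admissible set is closed. It contains $(h_k(v),0)$, where $\bar\xi\ge v$. If it is all of $\Lambda$, then $(u_*,1)$ is critical. Otherwise, since $\Lambda$ is connected, some admissible pair is a limit of inadmissible ones. Each of these has a rank $s>0$ with $\xi(s)>\bar\xi(s)$, and then $\pi(s)=1$ by (a). Pass to a convergent subsequence of these ranks. If the limit is positive, the limiting pair has $\pi=1$ there. If the limit is $0$, it has $\xi(0)=\bar\xi(0)$. In both cases it is critical.

Now fix any critical pair. Let $S\in[0,q]$ be random with $\Pr(S\ge s)=\pi(s)$ for $0<s\le q$. An atom at $q$ occurs only if $u=u_*$, and then $\bar\xi(q)=v$. An atom at $0$ occurs only if $\xi(0)=\bar\xi(0)$. Together with (b), this shows that $\xi=\bar\xi$ on the support of $S$.

The function $\xi$ is strictly increasing. Otherwise $\rho$ is constant on an interval, which requires $\pi=1$ there and $W^+\equiv1$. Then $\xi$ is constant on $[0,s']$, where $s'>0$ is the lowest support point of $S$. This gives $\xi(0)=\bar\xi(s')>\bar\xi(0)$, contrary to admissibility.

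Let a competitor in state $i$ quote $\xi(s)$ with $s$ uniform on block $i$, and let primary 1 quote $\xi(S)$. At $\xi(s)$, primary 1 earns $h_k(\xi(s))W(s)\le u$, with equality at $S$. A competitor has $r(\xi(s))=\rho(s)$ for $s<q$, and $r(v)\le\rho(q)$. Nobody gains by quoting below $\xi(0)$, where a sale is already certain. By Lemma 1, this is a pricing equilibrium.

*Case ii: $m=1$.* Here $W^-=0$ and $W^+(s)=(1-s)^{l-2}$. Let $u$ be the maximum in (5) and $j$ the largest maximizer, so that $\bar\xi(Q_{j+1})=c_j$. On block $i$ we have $\bar\xi\ge c_i$, strictly if $i>j$. This follows from the choice of $j$ when $i<k$, and from $u>0$ when $i\geq k$.

Run (4) on blocks $j+1,\dots,n$ without the truncation at $1$, starting from $\xi(Q_{j+1})=c_j$ and $\pi(Q_{j+1})=\beta>0$. Then $\pi$ is finite and proportional to $\beta$, while $\xi\le\bar\xi$ does not depend on $\beta$. Choose $\beta$ so that $\pi(0)=1$.

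The function $\xi$ is strictly increasing. For $l\ge3$, this is because $W^+$ is strictly decreasing. For $l=2$, the inner maximum in (4) is attained at $t=s$, and $\xi=\bar\xi$. On $(Q_{j+1},q]$, put $\pi=0$ and $\xi=\min\{\xi^W,\bar\xi\}$. These quotes are feasible, and $\xi$ is continuous and strictly increasing on $[0,q]$, with $\xi(q)=v$.

Define the strategies as in Case i. Primary 1 again earns $u$ and can earn no more. It surely quotes at most $c_j$, so competitors have $r=0$ on $[c_j,v]$. States $1,\dots,j$ therefore cannot make a profit. The other states best-respond by Lemma 1, applied to states $j+1,\dots,n$ with $c_j$ in place of $v$. ∎

*Verification of (6).* The value of $u_2$ follows from (2). For $m=1$, the value of $\underline u_2$ is (5). For $m\ge2$, let $u$ be the maximum in (6). Choose $\beta\in[0,1-q)$ so that $V_1=h_1(v)F(q,\beta)$ satisfies $u=V_1+\Delta W(q_2)$. Then $(u,\beta)\in\Lambda$. On block 1,

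$$\frac{V_1}{h_1(\bar\xi(t))}=\frac{V_1W(t)}{u-\Delta W(t)}\le W(t),$$

with equality at $t=q_2$. So $\pi(q_2)=1-q_2$ and $V_2=u$. On block 2 it follows that $\pi(s)=1-s$ and $\xi=\bar\xi$. The pair is therefore critical. ∎

### C. Proof of Section III-C

*Proof of Theorem 4.* Prescribe silence, followed by the NE of [1]. After a lone certificate $\Gamma$, prescribe the equilibrium of Lemma 2 for $k=\max\Gamma$. The deviator's other states quote best responses, which exist because $r_1$ is continuous. We must show that $U_1(i)\le u_i$ for all $i\le k$.

Let $s_1$ be the highest support point of $S$, and put $y=\xi(s_1)$. Then $\underline u_k=h_k(y)W(s_1)$. For $s\ge s_1$ we have $\xi(s)\le\xi^W(s)$. This holds by construction if $m=1$, and by Lemma 5 with $\tau=1$ if $m\ge2$. By Lemma 1, no quote in $[y,v]$ earns more than $u_i$ in state $i$. For $x<y$, condition (1) gives

$$h_i(x)r_1(x)\le\frac{h_i(y)}{h_k(y)}\,h_k(x)r_1(x)\le\frac{h_i(y)}{h_k(y)}\,\underline u_k=h_i(y)W(s_1)\le u_i.\qquad∎$$

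### D. Proofs of Section IV

*Proof of Theorem 5.* By Lemma 1, $h_i(c_{j-1})W_j\le h_i(L_{j-1})W_j\le u_i$. Hence

$$u_i^{\rm pub}\le u_i\sum_{j=1}^i\Big(1-\frac{W_{j-1}}{W_j}\Big)\le n\,u_i.$$

For sharpness, note that $W$ is a decreasing homeomorphism of $[0,1]$. So we can choose the $q_i$ with $W_j=\epsilon^{\,n+1-j}$ for $1\le j\le n$, and then $q_n\to1$ as $\epsilon\to0$. Take $v=0$, $\theta_0=0$ and $\theta_i=\sum_{j=1}^iW_j^{-\alpha}$. Condition (1) holds because $\log(z^{1/\alpha}-c)$ is strictly concave in $z$.

Both total profits are continuous in $c$ at $0$, so we may compute at $c=0$. There $h_i(x)=(x+\theta_i)^{1/\alpha}$, and (2) gives

$$u_i^\alpha=\sum_{j=1}^i(\theta_j-\theta_{j-1})W_j^\alpha=i.$$

Also $h_n(c_{j-1})=(\theta_n-\theta_{j-1})^{1/\alpha}\ge1/W_j$, so $u_n^{\rm pub}\ge n(1-\epsilon)$. Thus

$$R_{PUB}/R_{NE}\ge q_n(1-\epsilon)\,n^{1-1/\alpha}.$$

Let $\epsilon\to0$ and $\alpha\to\infty$. ∎

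*Proof of Theorem 6.* Fix $0<\epsilon<\min\{q_1,1-q\}$. Send the signal $+$ with probability $(q_1+\epsilon)/(2q_1)$ in state 1, with probability $(1-q-\epsilon)/(2(1-q))$ in state 0, and with probability $1/2$ in every other state. Otherwise send $-$. The two posteriors give state 1 the probabilities $q_1\pm\epsilon$ and leave $q_2,\dots,q_n$ unchanged. Every state sends $-$ with positive probability.

After $+$, everyone plays as in [1], except that primary 1 puts its extra mass $\epsilon$ of state 1 at $v$. This changes no sale probability, apart from lowering that of a competitor at $v$. So it is a pricing equilibrium with profits $u_i$.

After $-$, let $\omega(s)=F(s,1-\min\{s,q-\epsilon\})$. Then $\omega=W$ on $[0,q-\epsilon]$ and $\omega>W$ on $(q-\epsilon,q]$. The function $\omega$ is strictly decreasing, except that it is constant on the latter interval when $l=2$. Let every primary quote $\xi^\omega(s)$ with $s$ uniform on the block of its state, where block 1 of primary 1 is shortened to $[Q_2,q-\epsilon]$.

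A competitor has $r(\xi^\omega(s))=\omega(s)$. Primary 1 has $r_1(\xi^\omega(s))\le W(s)\le\omega(s)$, with equalities for $s<q-\epsilon$. By Lemma 1, this is a pricing equilibrium in which every primary earns $u_i^\omega$ in state $i$. Finally, $\omega(Q_1)>W(Q_1)$ and $\omega(Q_i)=W(Q_i)$ for $i\ge2$. Induction in (2) gives $u_i^\omega>u_i$ for all $i$. ∎
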